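# A signal floor for distributed variable screening from aggregated messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for distributed variable screening when the central machine sees only the sum of the messages, as in methods built on an averaged gradient. We consider linear and logistic models with $m$ machines, $n$ observations per machine, $N=mn$, $n\ge\ln N$ and $p\ge N^5$ covariates. The messages are arbitrary, and the sum may be replaced by any commutative and associative operation on strings of $Bp$ bits.

For every one-round protocol with $B\le n$, there is a well-conditioned model with two active covariates, both with coefficients at least of order $1/(n\ln N)$, one of which is retained asymptotically no more often than by random guessing. Additional machines therefore cannot remove this floor. If the messages can be read individually and $n\gtrsim\ln p$, one round with $O(p\ln N)$ bits per machine succeeds at order $(\ln p)/\sqrt N$.

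For a fixed number $T$ of rounds on disjoint batches and $q>T$ active covariates, the signal needed to retain all but $o(q)$ of them is $N^{-1/2}+n^{-1/2}\{q/(n+B)\}^{T/2}$, up to logarithmic factors. This holds when $p$ is polynomial in $N$, $n\gtrsim q\ln p$, $B\gtrsim\ln N$, and either $q$ is bounded or $q^3B\le n$.

**KEY WORDS:** Distributed learning; Lower bound; Secure aggregation; Surrogate likelihood; Variable screening.

## 1 Introduction

When a regression has very many covariates and its observations are spread over many machines, a natural first task is to find a short list that contains the active covariates. Marginal screening (Fan and Lv, 2008) is easy to distribute, because marginal statistics can be assembled from averages (Li et al., 2020). However, it misses covariates that matter only jointly with others. The sparsity-restricted likelihood of Xu and Chen (2014) is designed to find such covariates.

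Diao et al. (2024) proposed a distributed version of that method, based on the surrogate likelihood of Jordan et al. (2019); see also Wang et al. (2017). The first machine broadcasts a pilot estimate, obtains the average of the local gradients, and solves a sparse problem. The individual gradients are never needed. This is useful in practice, since sums can be formed inside the network or by secure aggregation (Bonawitz et al., 2017). The usual error bound for such a step contains a term of order $1/n$, where $n$ is the local sample size. This term does not shrink when machines are added. We ask whether summing some other statistic could remove it.

Existing lower bounds do not answer this question. Zhang et al. (2013) and Braverman et al. (2016) bounded the communication needed for distributed estimation, including regression. Dagan and Shamir (2018) and Hadar et al. (2019) treated the detection and estimation of correlations. Dagan and Feldman (2020) and Acharya et al. (2022) separated interactive from noninteractive protocols. All these results allow each message to be read, and in that model the term $1/n$ can be removed (Theorem 2 below). The round lower bounds of Arjevani and Shamir (2015) use worst-case local objectives rather than identically distributed samples. Chen et al. (2022, 2023) determined the cost of secure aggregation for private mean estimation and for frequency estimation, where the output itself is large. A support of size $q$ can be named with only $q\log_2p$ bits, so the size of the output gives no obstruction here.

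In this article, we show that in high dimensions the floor of order $1/n$ holds, up to a logarithm, for every one-round protocol that aggregates at most $n$ bits per covariate. We also quantify the benefit of longer messages and of further rounds on fresh batches. To our knowledge, this is the first proof that aggregation makes sparse regression with independent and identically distributed data polynomially harder than reading messages of the same length.

The proof rests on an inequality (Lemma 1) that moves the sensitivity of the aggregate to a partial aggregate whose law does not depend on where a correlated pair is located. The mixture decomposition behind it is borrowed from the privacy blanket of Balle et al. (2019) and the clones of Feldman et al. (2021). Our bound on the partial aggregate is related to the correlation bound of Hadar et al. (2019). The hard covariance is a hidden version of the tridiagonal chain of Nesterov (2004).

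Section 2 defines the protocols, and Section 3 states the lower and upper bounds. Section 4 gives the hard examples and their consequence for the method of Diao et al. (2024). Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Generalized linear models

Given $X\in\mathbb R^p$, the response has density $\exp\{\theta y-b(\theta)+c(y)\}$ with $\theta=X^\top\beta^*$. We treat the linear model, $b(\theta)=\theta^2/2$, and the logistic model, $b(\theta)=\ln(1+e^\theta)$. Write
$$
S^*=\{j:\beta_j^*\ne0\},\qquad \beta_{\min}=\min_{j\in S^*}|\beta^*_j|.
$$
Each of $m\ge2$ machines stores $n$ observations, and all $N=mn$ observations are independent copies of $(X,y)$. The first machine is the center, and its sample is $D_1$.

### 2.2 Aggregation protocols

Let $B\ge1$. Let $G$ be a set of at most $2^{Bp}$ elements with a commutative and associative operation $\oplus$. Examples are addition of fixed-point vectors modulo an integer, coordinatewise maximum, and bitwise OR.

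A *$T$-round aggregation protocol with budget $B$ and list size $k$* works as follows. Each machine $i\ge2$ divides its sample in advance into disjoint batches $D_{i1},\dots,D_{iT}$. In round $t$, the center receives only
$$
U_t=f_{2t}(D_{2t})\oplus\cdots\oplus f_{mt}(D_{mt}).
$$
The encoders $f_{it}$ are arbitrary measurable maps into $G$. They may differ between machines, and may depend on all of $D_1$, on $U_1,\dots,U_{t-1}$, and on a random seed independent of the data. Thus broadcasts are free. Finally, the center uses $D_1$, the aggregates and the seed to choose a set $\widehat S$ of at most $k$ covariates.

For $T=1$, each machine uses its whole sample and the batches impose no restriction. The method of Diao et al. (2024), with gradients stored to $O(\ln N)$ bits, is such a protocol with $B=O(\ln N)$.

### 2.3 A surrogate likelihood protocol

The following variant of the surrogate method will show that the lower bound is nearly attained. It spends any spare budget on covariate vectors. The use of unlabeled covariates to improve a distributed Newton step appears in Tu et al. (2024). Put $\Theta=\{\beta:\|\beta\|_0\le q,\ \|\beta\|_2\le1\}$, and use batches of size $\lfloor n/T\rfloor$.

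**Algorithm 1.**

- **Step 1.** Let $\widehat\beta^{(0)}$ minimize over $\Theta$ the negative log-likelihood of the first half of $D_1$. Repeat Steps 2–4 for $t=1,\dots,T$.
- **Step 2.** Aggregate the average $g_t$ of $X\{b'(X^\top\widehat\beta^{(t-1)})-y\}$ over the batches of round $t$.
- **Step 3.** Obtain covariate vectors $X_1,\dots,X_M$ from whichever of two sources gives more. The first is $\lfloor n/(2T)\rfloor$ unused rows of $D_1$. The second is as many rows of the current batches as the budget allows. Each such row is sent with the gradient, in a slot where all other machines write zero.
- **Step 4.** Let $\widehat\beta^{(t)}$ minimize over $\Theta$ the function
$$
\ell_t(\beta)=\frac1M\sum_{i=1}^M\big\{b(X_i^\top\beta)-b'(X_i^\top\widehat\beta^{(t-1)})X_i^\top\beta\big\}+g_t^\top\beta .
$$
- **Output.** The support $\widehat S$ of $\widehat\beta^{(T)}$.

Transmitted numbers are rounded to multiples of $N^{-10}$ and added in modular arithmetic with $O(\ln N)$ bits.

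## 3 Sure screening property

Throughout, $T$ is fixed, and $c,C$ denote positive constants that depend only on $T$. Let $\mathcal P_q$ be the class of models that satisfy the following conditions.

- **(A1)** $\|\beta^*\|_0\le q$ and $\|\beta^*\|_2\le1$.
- **(A2)** $\mathbb E\exp(u^\top X)\le\exp(\|u\|_2^2)$ for all $u$, and the smallest eigenvalue of $\mathbb E XX^\top$ is at least $1/2$.

Condition (A2) describes a well-conditioned sub-Gaussian design. Its covariance is not known to the protocol. Theorems 1 and 2 hold for the linear and the logistic model separately.

**Theorem 1.** *Suppose that $N\ge C$, $n\ge\ln N$, $p\ge N^5$ and $T+1\le q\le n$. For every $T$-round aggregation protocol with budget $B$ and list size $k$, there is a model in $\mathcal P_q$ with*
$$
\beta_{\min}\ge\frac{c}{\sqrt{N\ln N}}+\frac{c}{\sqrt{n\ln N}}\left\{\frac{q}{(n+q^3B)\ln N}\right\}^{T/2},
$$
*and a set $S^\circ\subset S^*$ of size $\lfloor q/(T+1)\rfloor$, such that*
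$$
\Pr(S^*\subset\widehat S)\le\frac{\mathbb E|S^\circ\cap\widehat S|}{|S^\circ|}\le\frac kp+\frac{C}{\sqrt{\ln N}}.\tag{1}
$$

A list drawn at random contains a given covariate with probability $k/p$. Thus the protocol does essentially no better than guessing on $S^\circ$, even if it may keep half of all covariates. For $T=1$, $q=2$ and $B\le n$, the signal in Theorem 1 is at least $c/(n\ln N)$.

**Theorem 2.** *Suppose that $p\ge N$ and $n\ge Cq\ln p$. For every model in $\mathcal P_q$, each of the following holds with probability at least $1-C/p$.*

*(a) If $B\ge C\ln N$, Algorithm 1 satisfies $\|\widehat\beta^{(T)}-\beta^*\|_2\le C\sqrt q\,\bar\delta$ and $|S^*\setminus\widehat S|\le Cq\bar\delta^2/\beta_{\min}^2$, where*
$$
\bar\delta=\sqrt{\frac{\ln p}{N}}+\sqrt{\frac{\ln p}{n}}\left(\frac{q\ln p}{n+B/\ln N}\right)^{T/2}.
$$

*(b) If the center can read the messages individually, one round with $Cp\ln N$ bits per machine gives a $q$-sparse estimator with $\|\widehat\beta-\beta^*\|_2\le Cq(\ln p)/\sqrt N$.*

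Theorem 2 follows the standard analysis of surrogate likelihoods. Comparing it with Theorem 1 gives the threshold.

**Corollary 1.** *Let $N\to\infty$ under the conditions of Theorems 1 and 2(a), with $\ln p=O(\ln N)$. Suppose that $q$ is bounded or $q^3B\le n$, and put*
$$
\delta^*=\frac1{\sqrt N}+\frac1{\sqrt n}\left(\frac q{n+B}\right)^{T/2}.
$$
*Algorithm 1 misses $o(q)$ active covariates in expectation, uniformly over models in $\mathcal P_q$ with $\beta_{\min}\ge\delta^*(\ln N)^{T+1}$. Every $T$-round aggregation protocol with budget $B$ and $k\le p/2$ misses at least $cq$ in expectation for some model in $\mathcal P_q$ with $\beta_{\min}\ge\delta^*(\ln N)^{-T-1}$.*

For bounded $q$, $\delta^*$ is therefore the threshold for sure screening. Ignoring logarithms, it equals the centralized threshold $N^{-1/2}$ exactly when $m\lesssim(n+B)^T$.

For example, let $m\asymp n^\nu$ with $\nu>1$, and let $q>\nu+1$ be fixed. Reaching the centralized threshold in one round of aggregation takes about $m$ bits per covariate. With $B\le n$, it takes $\lceil\nu\rceil$ rounds on disjoint batches. With individual messages, one round and $O(\ln N)$ bits per covariate from each machine suffice.

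## 4 Examples

**Example 1** (A hidden chain). Let $s=\lfloor q/(T+1)\rfloor$. For a small absolute constant $c_0$, set
$$
\varepsilon^2=\frac{c_0}{n\ln N},\qquad \rho^2=\frac{c_0}{s(n+s^3B)\ln N}.\tag{2}
$$
An injection $\pi:\{0,\dots,T\}\times\{1,\dots,s\}\to\{1,\dots,p\}$ places layers $S_0,\dots,S_T$ of size $s$ among the covariates. Let $\mu$ equal $\varepsilon$ on $S_0$ and zero elsewhere. Let $\Sigma$ have unit diagonal, entry $\rho$ for each pair of covariates in consecutive layers, and zeros elsewhere. We call each such pair a *link*. Since $s\rho\le\sqrt s\,\varepsilon=\|\mu\|_2\le1/4$, the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

For the linear model, let $\tilde y=y$ be centered normal with variance $(1-\mu^\top\Sigma^{-1}\mu)^{-1}$. For the logistic model, let $y$ be a fair coin and $\tilde y=y-1/2$. In both cases, let
$$
X\mid y\sim\mathcal N(\tilde y\mu,\Sigma).
$$
Bayes' formula gives the required model with $\beta^*=\Sigma^{-1}\mu$. Conditions (A1) and (A2) follow from the bounds on $\mu$ and $\Sigma$.

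Let $\Gamma$ be the adjacency matrix of the path $0,1,\dots,T$. On $S_h$, the coefficients equal $\varepsilon\sum_{d\ge0}(-s\rho)^d(\Gamma^d)_{h0}$. All walks from $0$ to $h$ have the same parity, so the nonzero terms have one sign. Hence $S^*=S_0\cup\dots\cup S_T$ and
$$
\beta_{\min}\ge\varepsilon(s\rho)^T.\tag{3}
$$
Only $S_0$ is marginally related to the response. Once a layer is known, covariances with it can be aggregated to find the next. The proof of Theorem 1 shows that an aggregation protocol cannot advance faster, so $S_T$ is still hidden after $T$ rounds.

**Example 2** (Binary covariates). Take the logistic case of Example 1 with $T=s=1$ and $B=n$, and replace every covariate by its sign. The result is again an exact logistic model, now with bounded covariates.

**Corollary 2.** *Let $N\ge C$, $n\ge2\ln N$ and $p\ge N^5$. The models of Example 2 have two active covariates and $\beta_{\min}\ge c/(n\ln N)$. For every one-round aggregation protocol with $B\le n$, one of these models satisfies*
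$$
\Pr(S^*\subset\widehat S)\le k/p+C/\sqrt{\ln N}.
$$
*The same holds for the estimator of Diao et al. (2024) with exact gradients and Lasso parameter $\lambda=2\sqrt{\ln p/n}$. If $k\ln p=o(n)$, their Conditions (C3)–(C5) hold with probability tending to one.*

Theorem 3 of Diao et al. (2024) asserts sure screening when $\beta_{\min}\gtrsim N^{-\tau_1}$, $k\lesssim N^{\tau_2}$ and $\ln p\lesssim N^\alpha$, provided that $\tau_1+\tau_2<(1-\alpha)/2$ and $n\gtrsim N^{2\tau_1/3+2\tau_2+\alpha}$. Example 2 meets these requirements with $n\asymp N^{1/3}$, $\tau_1=0.4$ and $\tau_2=\alpha=0.01$. That theorem therefore cannot hold as stated; its proof treats the largest eigenvalues of unnormalized Gram matrices as constants. More importantly, no change of the aggregated statistic repairs it within the budget $B\le n$, because one round then requires $n\gtrsim N^{\tau_1}/\ln N$.

## 5 Conclusion

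We showed that joint screening from aggregated messages has a signal floor set by the local sample size and the length of the aggregate. In the range of Corollary 1, averaging gradients is optimal up to logarithms among all aggregation protocols with at most $n$ bits per covariate.

Three gaps remain. First, the bounds differ by powers of $\ln p$, which matter when $p$ is exponentially large. Second, for $T\ge2$ we assume disjoint batches, so protocols that reuse observations are not covered. Third, the dependence on a growing $q$ is undetermined when $q^3B>n$.

## Appendix

Let $\gamma$ be the standard normal law on $\mathbb R^n$, and let $\|\cdot\|_{L^r}$ refer to $\gamma$. We use three standard facts.

**(F1)** Bernstein's inequality (Vershynin, 2018, Chapter 2). If $Y$ is a sum of $n$ independent centered variables with sub-exponential norms at most $\kappa$, then
$$
\Pr(|Y|>z)\le2\exp[-c\min\{z^2/(n\kappa^2),\,z/\kappa\}].
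$$
Also $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2n\kappa^2}$ for $|\lambda|\le c/\kappa$.

**(F2)** Hypercontractivity (Janson, 1997, Chapter 5). If $g_d$ is the Hermite component of degree $d$ of $g$, then for $r\ge2$,
$$
\|g_d\|_{L^r}\le r^{d/2}\|g_d\|_{L^2}\le(2r)^{d/2}\|g\|_{L^{3/2}}.
$$

**(F3)** If $\|H\|_{L^r}\le C\sqrt r$ for all $r\ge2$, then $H$ is sub-Gaussian. The variational formula for relative entropy then gives $|\int H\,d\nu-\int H\,d\gamma|\le C'\sqrt{\mathrm{KL}(\nu\|\gamma)}$ for every law $\nu$.

The proof of Theorem 1 needs three lemmas. The first is the only place where the algebraic properties of $\oplus$ are used.

**Lemma 1.** *Let $P$ and $Q$ be laws of a batch, with $L=dP/dQ$ and $Q(L<1/2)\le1/m$. Let $\phi\in L^1(Q)$, and let $D_2,\dots,D_m$ be independent with law $Q$. For nonempty $A\subset\{2,\dots,m\}$, put $U_A=\bigoplus_{i\in A}f_i(D_i)$, and let $U$ be the full aggregate. Define*
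$$
\Xi=2^{-(m-1)}\sum_{A\ne\emptyset}\mathbb E_Q\Big|\mathbb E_Q\Big[\sum_{i\in A}\phi(D_i)\,\Big|\,U_A\Big]\Big|.
$$
*Then, for every $\psi:G\to[-1,1]$,*
$$
\Big|\sum_{i=2}^m\mathbb E_Q\Big[\psi(U)\,\phi(D_i)\prod_{i'\ne i}L(D_{i'})\Big]\Big|\le2e^2\,\Xi .
$$

*Proof.* Write $L=(1+R)/2$. Then
$$
\mathbb E_Q|R|=1+2\mathbb E_Q(1-2L)_+\le1+2/m.
$$
Expanding the products, with all indices in $\{2,\dots,m\}$, gives
$$
\sum_i\phi(D_i)\prod_{i'\ne i}L(D_{i'})=2^{-(m-2)}\sum_{A\ne\emptyset}\Big\{\sum_{i\in A}\phi(D_i)\Big\}\prod_{i'\notin A}R(D_{i'}).
$$
Fix $A$ and the batches outside $A$. By commutativity and associativity, $\psi(U)$ is then a function of $U_A$ bounded by one. Its integral against $\sum_{i\in A}\phi(D_i)$ is at most $\mathbb E_Q|\mathbb E_Q[\sum_{i\in A}\phi(D_i)\mid U_A]|$ in absolute value. Integrating the other batches costs a factor of at most $(1+2/m)^m\le e^2$. ∎

We next specify $P$, $Q$ and $\phi$. In Example 1, multiply the links between each two consecutive layers by a factor in $[0,1]$, keeping $\mu$ and the law of $y$ unchanged. The resulting $\Sigma$ still has eigenvalues in $[1/2,3/2]$. Let $P$ be the law of a batch of $n$ such observations.

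Fix one link, and let $j,l$ be the positions of its endpoints. Let $O$ contain the other positions of the chain, and let $Z$ consist of the responses and the columns in $O$. Under the *reference law* $Q$, the variable $Z$ has the same law as under $P$, and all columns outside $O$ are independent with law $\gamma$ and independent of $Z$. Given the rest of $\pi$, the law $Q$ does not depend on $(j,l)$.

Denote columns $j$ and $l$ by $x,x'\in\mathbb R^n$. Under $P$ and given $Z$, their rows are independent bivariate normal vectors with a common covariance $V$. Let $a,a'\in\mathbb R^n$ be the conditional means of the two columns. An entry of $a$ has the form
$$
\tilde y\mu_j+\Sigma_{jO}\Sigma_{OO}^{-1}(X_O-\tilde y\mu_O),
$$
and similarly for $a'$. By (2), $\|\Sigma_{jO}\|_2^2\le2s\rho^2\le2\varepsilon^2$. Hence the entries of $a$ and $a'$ have sub-Gaussian norms at most $C\varepsilon$, and
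$$
1-C\varepsilon^2\le V_{11},V_{22}\le1,\qquad |V_{12}|\le C\varepsilon.\tag{A.1}
$$

The ratio $L=dP/dQ$ is the conditional density $L(x,x')$ of the two columns relative to $\gamma\otimes\gamma$. Let $L_1(x)$ and $L_2(x')$ be its marginals. Changing $\Sigma_{jl}=\Sigma_{lj}$ changes only $V_{12}$, by the same amount. With $\Omega=V^{-1}$, define
$$
\phi=\frac{\partial L}{\partial V_{12}}=L\,\mathcal S,
$$
$$
\mathcal S=\big\langle\Omega_{11}(x-a)+\Omega_{12}(x'-a'),\ \Omega_{12}(x-a)+\Omega_{22}(x'-a')\big\rangle-n\Omega_{12}.
$$
The marginals do not depend on $V_{12}$, so
$$
\int\phi(x,x')\,\gamma(dx)=0,\qquad\int\phi(x,x')\,\gamma(dx')=0.\tag{A.2}
$$
Finally, if $\|a\|_2,\|a'\|_2\le1$, let $K$ be the convex set
$$
K=\{x':\|x'\|_2\le1/\varepsilon,\ |\langle a',x'\rangle|\le1\}.
$$
Otherwise let $K$ be empty.

**Lemma 2.** *If $c_0$ is small enough, the following hold under the conditions of Theorem 1.*

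*(i) $Q(L<1/2)\le N^{-10}$, $\mathbb E_QL^2\le1+Cn\varepsilon^2$, and $\mathbb E_Q[\phi^2\,\mathbb I(x'\notin K)]\le Cn^2N^{-5}$.*

*(ii) For $x'\in K$ and fixed $r$, $\|\phi(\cdot,x')\|_{L^r}\le C_r/\varepsilon$. Also $\|\nabla_{x'}\phi(x,x')\|_2\le N^Ce^{C\|x\|_2}$.*

*(iii) For every value of $Z$ and every law $\nu$ on $\mathbb R^n$,*
$$
\Big\|\int_K\phi(\cdot,x')\,\nu(dx')\Big\|_{L^2}^2\le C\,\mathrm{KL}(\nu\|\gamma)+2\,\mathbb E_Q[\phi^2\,\mathbb I(x'\notin K)\mid Z].
$$

*Proof.* (i) A row $z\in\mathbb R^2$ with conditional mean $w$ contributes to $\ln L$ the term
$$
-\tfrac12\ln\det V-\tfrac12z^\top(\Omega-I)z+w^\top\Omega z-\tfrac12w^\top\Omega w .
$$
Under $Q$, $z$ is standard normal and independent of $w$. By (A.1), this term has mean $O(\varepsilon^2)$ and sub-exponential norm $O(\varepsilon)$. Moreover, $1/(n\varepsilon^2)=(\ln N)/c_0$ and $1/\varepsilon\ge(\ln N)/\sqrt{c_0}$. So (F1) gives the first two claims, and also $\mathbb E_QL^8\le C$.

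Applying (F1) to $\|a\|_2^2$, $\|a'\|_2^2$, $\varepsilon^2\|x'\|_2^2$ and $\langle a',x'\rangle$ gives $Q(x'\notin K)\le N^{-10}$. Since $\mathbb E_Q\mathcal S^8\le Cn^8$, we have $\mathbb E_Q\phi^4\le Cn^4$. The Cauchy–Schwarz inequality gives the third claim.

(ii) If $1-C\varepsilon^2\le\sigma^2\le1$, then
$$
\frac{d\mathcal N(v,\sigma^2I_n)}{d\gamma}(x)\le\sigma^{-n}e^{\langle v,x\rangle/\sigma^2}\le Ce^{\langle v,x\rangle/\sigma^2}.\tag{A.3}
$$
Hence $L_2\le C$ on $K$. For $x'\in K$, the conditional law of $x$ has this form with $v=a+V_{12}V_{22}^{-1}(x'-a')$, and $\|v\|_2\le C$. Therefore $\|L(\cdot,x')\|_{L^r}\le C_r$ and $L\le Ce^{C\|x\|_2}$.

Expanding $\mathcal S$ shows that, for $x'\in K$,
$$
|\mathcal S|\le C\big\{\varepsilon\|x-a\|_2^2+|\langle x-a,x'-a'\rangle|+1/\varepsilon\big\}.
$$
Its $L^r$ norm in $x$ is at most $C_r/\varepsilon$, because $n\varepsilon^2\le1$. This proves the first claim. The second follows because $\mathcal S$, $\nabla_{x'}\mathcal S$ and $\nabla_{x'}\ln L$ are bounded by $N^C(1+\|x\|_2)^2$.

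(iii) We may assume that $K$ is nonempty. Take $\|g\|_{L^2}\le1$, and put
$$
H(x')=\int g(x)\phi(x,x')\,\gamma(dx).
$$
Let $\tilde g(\xi)=g(a+\sqrt{V_{11}}\,\xi)$, $\xi'=(x'-a')/\sqrt{V_{22}}$ and $\varrho=V_{12}/\sqrt{V_{11}V_{22}}$. By Hölder's inequality and (A.3),
$$
\|\tilde g\|_{L^{3/2}}^{3/2}=\int|g|^{3/2}L_1\,d\gamma\le\|L_1\|_{L^4}\le C.
$$
Mehler's formula gives $\int g(x)L(x,x')\gamma(dx)=L_2(x')\sum_{d\ge0}\varrho^d\tilde g_d(\xi')$. Differentiating in $V_{12}$,
$$
H(x')=\frac{L_2(x')}{\sqrt{V_{11}V_{22}}}\sum_{d\ge1}d\,\varrho^{d-1}\tilde g_d(\xi').
$$
The vector $\xi'$ is standard normal under $L_2\,d\gamma$, and $L_2\le C$ on $K$. Thus (F2) yields
$$
\|H\,\mathbb I_K\|_{L^r}\le C\sum_{d\ge1}d\,|\varrho|^{d-1}(2r)^{d/2}\le C\sqrt r\qquad(2\le r\le c/\varepsilon^2).
$$
For $r>c/\varepsilon^2$ the same bound holds, since $|H|\le C/\varepsilon$ on $K$ by (ii). By (A.2), $\int_KH\,d\gamma=-\int_{K^c}H\,d\gamma$, whose square is at most $\mathbb E_Q[\phi^2\,\mathbb I(x'\notin K)\mid Z]$. Apply (F3) to $H\,\mathbb I_K$ and take the supremum over $g$. ∎

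**Lemma 3.** *Fix the encoders, and fix $\pi$ except for the positions $(j,l)$ of one link. Let $\Xi_{jl}$ be the quantity in Lemma 1 for the above $P$, $Q$ and $\phi$. The average of $\Xi_{jl}^2$ over distinct $j,l\notin O$ is at most $CB$.*

*Proof.* By Jensen's inequality, it suffices to fix $A$ and bound the average of $\mathbb E_Q\{\mathbb E_Q[\Phi_{jl}\mid U_A]\}^2$. Here
$$
\Phi_{jl}=\sum_{i\in A}\phi_i(x_{ij},x_{il}),
$$
where $x_{ij}$ is column $j$ on machine $i$, and $\phi_i$ and $K_i$ are determined by that machine's $Z_i$. A uniform pair can be drawn by splitting the columns outside $O$ at random into nearly equal sets $J,J'$ and then choosing $j\in J$ and $l\in J'$ uniformly. We may therefore fix such a split, with $|J|,|J'|\ge p/3$.

*Truncation.* Let $\Lambda=N^{1/10}/\varepsilon$. Let $\bar\phi_i$ be $\phi_i\,\mathbb I(x'\in K_i)$ clipped to $[-\Lambda,\Lambda]$. Lemma 2(ii) with $r=62$ gives
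$$
\sup_{x'\in K_i}\|\bar\phi_i(\cdot,x')-\phi_i(\cdot,x')\|_{L^2}^2\le C\varepsilon^{-2}N^{-6}\le Cm^{-2}.\tag{A.4}
$$
Define $\bar\Phi_{jl}$ using $\bar\phi_i$. By (A.4) and Lemma 2(i), $\mathbb E_Q(\Phi_{jl}-\bar\Phi_{jl})^2\le C$. It is enough to treat $\bar\Phi_{jl}$.

*Information.* Let $\mathcal F$ be generated by all data on the machines in $A$, except the columns in $J'$. Let $\nu_{il}$ be the conditional law of $x_{il}$ given $(\mathcal F,U_A)$. Under $Q$, the vectors $x_{il}$ with $l\in J'$ are independent with law $\gamma$, and independent of $\mathcal F$. Superadditivity of mutual information for independent variables gives
$$
\mathbb E_Q\sum_{l\in J'}\sum_{i\in A}\mathrm{KL}(\nu_{il}\|\gamma)\le\ln|G|\le Bp.\tag{A.5}
$$
Conditioning on $\mathcal F$ as well as $U_A$ can only increase the second moment that we wish to bound. Moreover,
$$
\mathbb E_Q[\bar\Phi_{jl}\mid\mathcal F,U_A]=\sum_{i\in A}\int\bar\phi_i(x_{ij},x')\,\nu_{il}(dx').\tag{A.6}
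$$

*Averaging over $j$.* The laws $\nu_{il}$ depend on the columns in $J$, so we need a uniform bound. Condition on all $Z_i$. Let $\Delta$ be the supremum, over $i,i'\in A$ and $x',x''\in\mathbb R^n$, of the absolute difference between
$$
\frac1{|J|}\sum_{j\in J}\bar\phi_i(x_{ij},x')\,\bar\phi_{i'}(x_{i'j},x'')
$$
and its conditional mean. The summands are independent and bounded by $\Lambda^2$. They vanish unless $x'\in K_i$ and $x''\in K_{i'}$.

By Lemma 2(ii), the Lipschitz constant of $\bar\phi_i(x_{ij},\cdot)$ on $K_i$ has expectation at most $N^{Cn}$. Choose a net of each $K_i$ with mesh $N^{-C_1n}$. For large $C_1$, the expected discretization error is at most $N^{-10}$. Each net has at most $N^{Cn^2}$ points. Hoeffding's maximal inequality and $p\ge N^5$ now give
$$
m^2\,\mathbb E_Q\Delta\le1+Cm^2\Lambda^2\sqrt{\frac{n^2\ln N}{p}}\le1+\frac{CN^{11/5}(\ln N)^{3/2}}{N^{5/2}}\le C.\tag{A.7}
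$$

Let $\zeta_i$, $i\in A$, be new independent vectors with law $\gamma$. Expanding the square of (A.6), its average over $j\in J$ is at most
$$
m^2\Delta+\mathbb E_\zeta\Big\{\sum_{i\in A}\int\bar\phi_i(\zeta_i,x')\,\nu_{il}(dx')\Big\}^2 .
$$
Use (A.4) to remove the clipping. The resulting summands are independent in $\zeta$, and they are centered by (A.2). The last display is therefore at most
$$
m^2\Delta+C+2\sum_{i\in A}\Big\|\int_{K_i}\phi_i(\cdot,x')\,\nu_{il}(dx')\Big\|_{L^2}^2 .
$$
Apply Lemma 2(iii), average over $l\in J'$, and take expectations. By (A.5), (A.7) and Lemma 2(i), the result is at most $C(1+B)\le CB$. ∎

**Proof of Theorem 1.** We first prove (1) for Example 1, with $S^\circ=S_T$. Draw $\pi$ uniformly. It suffices to bound the average over $\pi$, and for this we may fix the seed. We may also give every batch $n$ independent observations, since a protocol can ignore the extra ones.

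Let $P^{(t)}$ be the law of a batch after deleting all links between $S_{h-1}$ and $S_h$ for $h\ge t$. It depends on $\pi$ only through layers $0,\dots,t-1$. For $0\le t\le T$, define an experiment $\mathcal E_t$ as follows. In each round $t'\le t$, the batches have law $P^{(t')}$. The later batches and $D_1$ have the true law. Thus $\mathcal E_0$ is the real experiment. We compare the laws of $(\pi,D_1,U_1,\dots,U_T)$.

The experiments $\mathcal E_{t-1}$ and $\mathcal E_t$ differ only in the conditional law of $U_t$ given $(\pi,D_1,U_1,\dots,U_{t-1})$. Interpolate by multiplying the deleted links by $\tau\in[0,1]$. For $|\psi|\le1$, differentiate the conditional expectation of $\psi(U_t)$ in $\tau$. The derivative is $\rho$ times a sum, over at most $Ts^2$ links $e$, of the expressions bounded in Lemma 1. That lemma applies by Lemma 2(i). Hence
$$
\mathrm{TV}(\mathcal E_{t-1},\mathcal E_t)\le C\rho\sum_e\int_0^1\mathbb E\,\Xi_{e,\tau}\,d\tau,\tag{A.8}
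$$
where the expectation is over $\pi$ and the encoders of round $t$.

Fix $e$ and $\tau$, and condition on $\pi$ except for the positions $(j,l)$ of $e$. Both endpoints lie in layers $t-1$ or higher. The batches of the earlier rounds depend only on layers $t-2$ or lower. So the encoders of round $t$ depend on $(j,l)$ only through $D_1$.

The law of $D_1$ has a density $L_{jl}^*$ relative to the reference law of $e$ at $\tau=1$. Let $\mathbb E^*$ denote expectation when $D_1$ is drawn from this reference law instead. Under $\mathbb E^*$, the encoders are independent of $(j,l)$. Lemmas 2(i) and 3 give
$$
\mathbb E\,\Xi_{e,\tau}=\mathbb E^*[L^*_{jl}\,\Xi_{e,\tau}]\le\{\mathbb E^*(L^*_{jl})^2\}^{1/2}\{\mathbb E^*\Xi_{e,\tau}^2\}^{1/2}\le C\sqrt B .
$$
Summing (A.8) over $t$ and using (2),
$$
\mathrm{TV}(\mathcal E_0,\mathcal E_T)\le Cs^2\rho\sqrt B\le C/\sqrt{\ln N}.\tag{A.9}
$$

In $\mathcal E_T$, no batch depends on the positions of the last layer. Take one member of that layer, with position $l$, and condition on the rest of $\pi$. Replace the law of $D_1$ by the reference law of a link containing this member. By Lemma 2(i), the change in total variation is at most $C\sqrt n\,\varepsilon\le C/\sqrt{\ln N}$. After the replacement, $\widehat S$ is independent of $l$, which is uniform on at least $p-q$ positions. Together with (A.9), this gives, in the real experiment,
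$$
\Pr(l\in\widehat S)\le\frac k{p-q}+\frac C{\sqrt{\ln N}}\le\frac kp+\frac{C'}{\sqrt{\ln N}}.
$$
Averaging over the last layer proves (1) for some $\pi$. By (2), (3) and $s\ge q/\{2(T+1)\}$, this model has $\beta_{\min}$ at least the second term in the theorem.

For the first term, use the same construction with a single layer $S^\circ$ of size $s$, $\Sigma=I$, and $\mu_j=(N\ln N)^{-1/2}$ on $S^\circ$. Then $\beta^*=\mu$. Replacing one active column by independent noise changes the law of all $N$ observations by a relative entropy of at most $C/\ln N$. Pinsker's inequality and the argument of the preceding paragraph give (1). Choose whichever of the two models has the larger signal, and halve $c$. ∎

**Proof of Theorem 2.** By (A2) and the Paley–Zygmund inequality, there are constants $C_0,c_1>0$ such that the event
$$
\{|X^\top\beta|\le C_0,\ 1/2\le|X^\top u|\le C_0\}\tag{A.10}
$$
has probability at least $2c_1$ whenever $\|\beta\|_2\le2$ and $\|u\|_2=1$. For $\beta,u$ supported on a given set of $2q$ coordinates, these events form a class of VC dimension $O(q)$. Apply the uniform law of large numbers for VC classes and a union bound over supports. If $M\ge Cq\ln p$, then with probability at least $1-1/p$, every such event contains at least $c_1M$ of the $M$ rows. Since $b''$ is bounded below on $[-3C_0,3C_0]$,
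$$
\ell_t(\beta)-\ell_t(\beta^*)-\nabla\ell_t(\beta^*)^\top(\beta-\beta^*)\ge c\|\beta-\beta^*\|_2^2\qquad(\beta\in\Theta).\tag{A.11}
$$

With probability at least $1-C/p$, all covariates and responses are bounded by $C\sqrt N$. Then $O(\ln N)$ bits prevent overflow. Rounding changes $\nabla\ell_t$ by at most $1/N$ in maximum norm on the convex hull of $\Theta$. Put $e_t=\|\widehat\beta^{(t)}-\beta^*\|_2$. Comparing $\widehat\beta^{(t)}$ with $\beta^*$ in (A.11) gives
$$
e_t\le C\sqrt q\,\{\|\nabla\ell_t(\beta^*)\|_\infty+1/N\}.
$$

Condition on $\widehat\beta^{(t-1)}$, which is independent of the rows used in round $t$. Let
$$
W=X\{b'(X^\top\beta^*)-b'(X^\top\widehat\beta^{(t-1)})\}.
$$
Then $\nabla\ell_t(\beta^*)$ is an average of $M$ copies of $W$ plus $g_t$, and $g_t$ has mean $-\mathbb EW$. Since $b'$ is 1-Lipschitz, the coordinates of $W$ have sub-exponential norms at most $Ce_{t-1}$. The vector $g_t$ averages at least $cN$ terms whose coordinates have bounded sub-exponential norms. By (F1) and a union bound, with probability at least $1-C/p$,
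$$
e_t\le C\sqrt{q\ln p/N}+Ce_{t-1}\sqrt{q\ln p/M}.\tag{A.12}
$$
The same argument for the local likelihood gives $e_0\le C\sqrt{q\ln p/n}$.

In part (a), $M\asymp\min(N,\,n+B/\ln N)$. Iterating (A.12) and using $e_t\le2$ gives $e_T\le C\sqrt q\,\bar\delta$. Each missed active covariate contributes at least $\beta_{\min}^2$ to $e_T^2$, which proves the second claim.

In part (b), take $T=1$, and let each machine send its gradient and one covariate vector. Then $M=\max(m-1,\lfloor n/2\rfloor)$, and (A.12) gives $e_1\le Cq(\ln p)/\sqrt N$. ∎

**Proof of Corollary 1.** Under the stated conditions, $n+q^3B\asymp n+B$. The signal in Theorem 1 is therefore at least a constant times $\delta^*(\ln N)^{-(T+1)/2}$, while $\bar\delta=O\{\delta^*(\ln N)^{T+1/2}\}$. Both claims follow. ∎

**Proof of Corollary 2.** Let $z_1,z_2$ be the signs of the two chain covariates, and let $w=2y-1$. Symmetry gives
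$$
\Pr(z_1,z_2\mid y)=\tfrac14(1+\eta_1wz_1+\eta_2z_1z_2),
$$
where $\eta_1=\mathbb E(z_1\mid y=1)\asymp\varepsilon$ and $\eta_2=\mathbb E(z_1z_2\mid y=1)$. As a function of the correlation, $\eta_2$ vanishes at zero. Its derivative is four times the conditional density of the two normal covariates at the origin. Hence $\eta_2\asymp\rho\asymp\varepsilon$.

The log-odds equal $2\operatorname{artanh}\{\eta_1z_1/(1+\eta_2z_1z_2)\}$. This is an odd function on $\{-1,1\}^2$, so it has the form $\beta_1z_1+\beta_2z_2$, with
$$
\beta_1\pm\beta_2=2\operatorname{artanh}\{\eta_1/(1\pm\eta_2)\}.
$$
Thus $\beta_1\asymp\varepsilon$ and $|\beta_2|\asymp\varepsilon^2\asymp1/(n\ln N)$. A protocol for the signs is also a protocol for Example 1, with the same active set. The bound (1) proved for that example therefore applies.

For the estimator of Diao et al. (2024), Hoeffding's inequality shows that the gradient of the first machine's average loss at zero has maximum norm below $\lambda$ with probability at least $1-2/p$. The Lasso pilot is then zero. The summed gradient at zero is determined by $\sum X(1-2y)\in\{-N,\dots,N\}^p$. On this event, the estimator agrees with an aggregation protocol of budget $\log_2(2N+1)\le n$, and the bound follows.

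It remains to check their conditions. Condition (C4) holds because the covariates are signs and the natural parameter is bounded. The sign vector satisfies (A2). The argument at (A.10), with $k$ in place of $q$, therefore gives the sparse Hessian bound (C3) when $k\ln p=o(n)$. Finally, the entries of the first machine's normalized Gram matrix converge uniformly in probability to those of the identity. Since $q=2$ and $b''$ is bounded below on compact sets, this gives the restricted eigenvalue condition (C5). ∎
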